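\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\bnorm}[1]{\big\Vert #1\big\Vert}
\newcommand{\sset}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title[Convergence of Superhedging Estimates]
{A Short Proof of Cassese's Convergence Theorem for Superhedging Estimates
on the Range of Quoted Strikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Non parametric regression, Option prices, Sample selection, Superhedging.}

\begin{abstract}
Cassese estimates the CALL function by the cost of superhedging a smoothed option
payoff at noisy, non negative quotes with identically distributed errors. His main
theorem asserts mean square convergence when the efficiently priced strikes become
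dense and the errors at those strikes are orthogonal and have common conditional
moments. We deduce it from two elementary inequalities, for any continuous, decreasing
CALL function. Convergence holds on compact intervals of positive strikes within the
quoted range, a restriction which is tacit in the original and cannot be dropped. The
proof also shows that the assumptions force the noise to vanish in the limit.
\end{abstract}

\maketitle

\section{Introduction}

Since Breeden and Litzenberger \cite{BL}, much effort has gone into recovering the price
of a CALL option, as a function of its strike, from finitely many quotes. Observed quotes
often fail to be decreasing and convex in the strike, and estimators such as that of
A\"it-Sahalia and Duarte \cite{AD} begin by restoring these properties. Cassese
\cite{C15} does so by financial means. He smooths the option payoff around the strike
and takes as his estimate the cost of the cheapest portfolio of long positions which
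dominates the smoothed payoff.

Such a portfolio needs only those options which cannot themselves be superhedged at a
lower cost. Which options these are depends on the noise, so that a selection problem
arises, as in Heckman \cite{H} and Das, Newey and Vella \cite{DNV}. The main result of
\cite{C15}, its Theorem 3, gives conditions on the selected errors under which the mean
squared error tends to zero\footnote{
The other two theorems of \cite{C15} are adapted from \cite{C14b}. An earlier discussion
of the estimator is in \cite[section 7.2]{C14a}. We have not seen the full text of the
later article \cite{C19}, and all our comments refer to the arXiv version of \cite{C15}.
}.
Its proof, the only one we know of, has several stages. A linear program is solved to
write the estimator as a weighted average of quotes. Symmetry and scaling properties of
the smoothing spline are established. The bias and the sum of the squared weights are
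then estimated by two Taylor expansions.

Our proof uses none of these stages. It rests on the fact that selected quotes are non
negative and decrease with the strike. This has two consequences. First, the estimator
lies between two quotes, so its error is controlled by two single disturbances. Second,
if $q(k)$ is the quote at strike $k$ and $\tau_1$ is the first positive selected strike,
then
\[
q(\tau_1)\big(q(0)-q(\tau_1)\big)\ge0 .
\]
Under the selection conditions, the expectation of this inequality says that a single
disturbance is already small. There is thus no need to average. Convexity and
differentiability of the true CALL function play no role, and we obtain a bound valid in
finite samples.

The statement in \cite{C15} needs two amendments. One of its conditions,
$P(\tau_1>0)\to0$, can never hold, and we replace it with the weaker requirement that
$\tau_1\to0$ in probability. It is also left unsaid that the quoted strikes must reach
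the interval on which convergence is claimed, and without this the conclusion may fail.
We determine the limit on both sides of the largest strike, and so obtain the original
conclusion in every case in which it is true. The reader should be aware that the result
is one about small noise: its assumptions imply that the variance of the errors tends to
zero. With independent, centred errors of a fixed, non degenerate law the estimator is
inconsistent.

The ingredients are classical. That dominance orders option prices by strike goes back at
least to Merton \cite{M}. See Davis and Hobson \cite{DH} for finitely many strikes, and
Liang et al. \cite[Appendix A]{LNST} for ask quotes tightened by superhedging. Enclosing
a monotone function between its values on a grid is the device of the Glivenko--Cantelli
theorem. Bounding a variance by integrating a product of two non negative factors is the
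usual proof of the inequality of Bhatia and Davis \cite{BD}. That an envelope of the data
follows the boundary of their support is the basis of frontier estimation, see Gijbels et
al. \cite{GMPS} and Hall and Van Keilegom \cite{HVK}. The estimator and the selection
conditions are Cassese's. Our contribution is to notice that those conditions, together
with monotonicity, bound the noise itself.

Section \ref{sec price} contains the facts about superhedging which we need. In section
\ref{sec estimate} we state the convergence theorem and compare it with the original.
Section \ref{sec examples} illustrates its scope. The proofs are collected in the
Appendix and rely on no result from the literature.

\section{Superhedging Prices}\label{sec price}

Let $K=\{0=k_0<k_1<\dots<k_n=\bar k\}$, with $n\ge1$, be the set of quoted strikes and
let $q(k)\ge0$ be the ask price at $k\in K$. Write $g^0_t(x)=(x-t)^+$. We denote by
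$S\subset\R_+$ the support of the underlying $X$ and assume, as in \cite{C15}, that $S$
is unbounded and meets $(0,k_1)$. The superhedging price of a continuous payoff $f$ is
\begin{equation}\label{p}
p(f)=\inf\Big\{\sum_{k\in K}a_kq(k):\ a\in\R_+^K,\
\sum_{k\in K}a_kg^0_k\ge f\ \text{ on }S\Big\}.
\end{equation}
This is the quantity $\pi\big(f(X)/(X\wedge1)\big)$ of \cite{C15}. The set of
\textit{efficient} strikes is
\[
Z=\{k\in K:\ p(g^0_k)=q(k)\}.
\]
For $t\ge0$ let $\sigma_t$ be the least element of $Z\cap[t,\infty)$, or $\max Z$ if
there is none. Let $\tau_1$ be the least positive element of $Z$, or $0$ if there is
none. Throughout, ``decreasing'' is meant in the weak sense.

\begin{lemma}\label{lemma bracket}
(i) The set $Z$ contains $0$ and every strike at which $q$ is minimal, and $q$ is
decreasing on $Z$.
(ii) If $t\ge0$, $k\in K$ and $g^0_t\le f\le g^0_k$, then
$q(\sigma_t)\le p(f)\le q(k)$.
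\end{lemma}

\section{The Estimator of the CALL Function}\label{sec estimate}

\subsection{Smoothed Payoffs}

Fix a bandwidth $h>0$. For $t\ge h$ let $g^h_t$ be any continuous function such that
\begin{equation}\label{payoff}
g^0_t\le g^h_t\le g^0_{t-h},
\end{equation}
and define the estimator
\[
q^h(t)=p(g^h_t).
\]
The splines of \cite{C15} are a special case. By the constraints which define them,
\cite[(17)]{C15}, they are non negative and convex, vanish for $x\le t-h$ and equal $x-t$
for $x\ge t+h$. Such a function lies above its tangent $x-t$ and has slope at most $1$,
which gives \eqref{payoff}. It does not matter which function meeting the constraints is
chosen.

\subsection{Convergence}

The quotes are now random:
\begin{equation}\label{model}
q(k)=F(k)+\varepsilon_k\ge0,\qquad k\in K.
\end{equation}
Here $F:\R_+\to\R_+$ is continuous and decreasing, and the errors $\varepsilon_k$ are
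identically distributed and square integrable. The prices \eqref{p} and the set $Z$ are
computed for each realization of the quotes. We write $\norm\cdot$ for the $L^2$ norm and
$P_z$ for expectation given $\{Z=z\}$. The following is part of the selection condition
\cite[(27a)]{C15}.

\begin{assumption}\label{ass}
Whenever $P(Z=z)>0$, the moments $P_z(\varepsilon_k)$ and $P_z(\varepsilon_k^2)$ do not
depend on $k\in z$.
\end{assumption}

The mesh $m(A)$ of a finite set $A$ is the largest distance between consecutive points of
$A$, or $0$ if $A$ has fewer than two points. Put
\[
\omega(r)=\sup_{x\ge0}\big[F(x)-F(x+r)\big].
\]
Clearly $0\le\omega\le F(0)$. Moreover $\omega(r)\to0$ as $r\to0$, because a bounded,
monotone, continuous function is uniformly continuous.

\begin{theorem}\label{th bound}
In the model \eqref{model}, let Assumption \ref{ass} hold. Set
$\eta=\norm{\omega(m(Z))}$ and $\gamma=\max\{E(\varepsilon_0\varepsilon_{\tau_1}),0\}$.
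Then
\begin{equation}\label{noise}
\norm{\varepsilon_0}\le\eta+\sqrt{\gamma+F(0)\eta}
\end{equation}
and, for every $t\ge h$,
\begin{equation}\label{error}
\bnorm{q^h(t)-F(t\wedge\bar k)}\le2\norm{\varepsilon_0}+\eta+\omega\big(h+m(K)\big).
\end{equation}
\end{theorem}

Limits are taken along a sequence of markets. The function $F$ is fixed, while $K$, $h$
and the law of the errors may vary.

\begin{theorem}\label{th convergence}
Let each market satisfy \eqref{model} and Assumption \ref{ass}. Suppose that
\begin{subequations}\label{hyp}
\begin{gather}
h\to0,\qquad m(K)\to0,\qquad m(Z)\to0\ \text{ in probability},\label{hyp a}\\
\limsup E(\varepsilon_0\varepsilon_{\tau_1})\le0.\label{hyp b}
\end{gather}
\end{subequations}
Then $\norm{\varepsilon_0}\to0$ and
$\sup_{t\ge h}\norm{q^h(t)-F(t\wedge\bar k)}\to0$. For a compact interval
$I\subset(0,\infty)$ with right endpoint $b$, we have
\begin{equation}\label{convergence}
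\sup_{t\in I}E\Big(\big(q^h(t)-F(t)\big)^2\Big)\to0
\end{equation}
if and only if $F(b\wedge\bar k)\to F(b)$. In particular, \eqref{convergence} holds if
eventually $\bar k\ge b$, and it holds for every $I$ if $\bar k\to\infty$.
\end{theorem}

\subsection{The Original Assumptions}\label{sec original}

Put $M=m(K\setminus\{0\})$ and $M_Z=m(Z\setminus\{0\})$\footnote{
Formula (22) of \cite{C15} literally defines a diameter, but the mesh is used there, in
proofs and numerical work alike, as the largest gap.
}.
In \cite[Theorem 3]{C15} the sample size $n$ diverges, $M\to0$ and $h=\delta M$ with
$\delta$ fixed. The quotes are positive, the errors are i.i.d.\ and centred, and $F$ is
also convex with a bounded, continuous third derivative. The conclusion is
\eqref{convergence}, and the remaining assumptions are:
\begin{itemize}
\item[(a)] for $\sigma,\tau\in Z$ one has $E(\varepsilon_\sigma\varepsilon_\tau)=0$, and
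the expectations of $\varepsilon_\tau$ and of $\varepsilon_\sigma\varepsilon_\tau$ given
$Z$ do not depend on the strikes chosen;
\item[(b)] the suprema over $\sigma,\tau\in Z$ of the expectations of
$|\varepsilon_\tau|$ and of $|\varepsilon_\sigma\varepsilon_\tau|$ given $Z$ are
integrable;
\item[(c)] $E(M_Z^6)\to0$ and $P(\tau_1>0)\to0$.
\end{itemize}
We check that these imply the assumptions of Theorem \ref{th convergence}. The only point
requiring care is the event that no positive strike is efficient.

\begin{lemma}\label{lemma trivial}
If the errors in \eqref{model} are independent and centred, then
\[
P(Z=\{0\})\le\frac1{n+1}
\qquad\text{and}\qquad
E\big(\varepsilon_0^2\sset{Z=\{0\}}\big)\le\frac{2F(0)^2}{n+1}.
\]
\end{lemma}

Condition (b), with $\sigma=\tau=0$, gives square integrability.

In (a), the original proof treats the cases $\sigma=\tau$ and $\sigma\ne\tau$ separately.
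The squares have one conditional expectation, the mixed products have another, and
orthogonality concerns the latter\footnote{
If orthogonality were imposed for $\sigma=\tau$ too, all errors would vanish and
Assumption \ref{ass} and \eqref{hyp b} would hold trivially.
}.
Thus (a) contains Assumption \ref{ass}. Orthogonality for the single pair $(0,\tau_1)$
gives \eqref{hyp b}. The two strikes coincide only on $\{Z=\{0\}\}$, and by Lemma
\ref{lemma trivial} it makes no difference in the limit whether that event is counted.

As for (c), Lemma \ref{lemma trivial} gives $P(\tau_1\ge k_1)\ge1/2$, so that
$P(\tau_1>0)\to0$ is impossible. The original proof uses this condition only to discard
the events $\{\tau_1>t-\delta M_Z\}$ for $t>0$, and we replace it with the weaker one that
$\tau_1\to0$ in probability. The same inequality then yields $k_1\to0$. Since
$m(K)=k_1\vee M$ and $m(Z)=\tau_1\vee M_Z$, we obtain \eqref{hyp a}.

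\section{The Scope of the Result}\label{sec examples}

\subsection{An Example}

Let $S=\R_+$, $F(x)=e^{-x}$ and $K=\{i/N:0\le i\le NL\}$, with $N$ and $L$ positive
integers and $N\to\infty$. Let the errors be independent and uniform on $[-r_N,r_N]$. If
$r_N>0$ is small enough, the quotes are always positive, decreasing and convex in the
strike. We can then write
\[
q(k)=q(\bar k)+\sum_{j\in K\setminus\{0\}}\nu_j(j-k)^+,\qquad k\in K,
\]
where $\nu_j\ge0$ is the jump at $j$ in the slope of their linear interpolation, extended
as a constant after $\bar k$. A portfolio which dominates $g^0_k$ holds at least one
option in total and pays at least $(j-k)^+$ at each $j$, so it costs at least $q(k)$.
Hence $Z=K$ is not random, and all the assumptions of section \ref{sec original} hold,
with (c) amended as above.

For $L=N$ we obtain an instance of \eqref{convergence}, valid on every $I$, in which the
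errors are not zero. For $L=1$ and $h\le1$, Lemma \ref{lemma bracket} gives
$q^h(2)=q(1)$, whose mean is $e^{-1}\ne F(2)$. The restriction on the range of strikes
therefore cannot be omitted.

The example also reveals a gap in the original argument, which controls the variance by
showing that the sum of the squared portfolio weights tends to $0$. By
\cite[(23) and (26)]{C15} the weights add up to $1$ and, on this grid, at most
$2\delta+3$ of them are positive. The sum of their squares is thus at least
$1/(2\delta+3)$. The upper bound given there involves the product of $M_Z$ and the second
derivative of the spline, and the latter scales like $1/h$ by \cite[(20)]{C15}.

\subsection{Errors with a Fixed Law}

If the law of the errors is the same in all markets, the assumptions of Theorem
\ref{th convergence} force the errors to be zero. For independent, centred errors no other
selection conditions could do better.

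\begin{proposition}\label{pro fixed}
Let the errors in \eqref{model} be independent, with a centred, non degenerate law which
is the same in all markets. Let $h\to0$ and $m(K)\to0$, and fix $t>0$ such that
eventually $t\le\bar k$. Then $P\big(q^h(t)\le F(t)-c\big)\to1$ for some $c>0$.
\end{proposition}

This is the familiar behaviour of frontier estimators \cite{GMPS,HVK}. It agrees with the
underpricing of the noisiest options reported in the simulations of
\cite[section 4]{C15}.

\appendix

\section*{Mathematical Appendix}

\section*{Proofs for section \ref{sec price}}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma bracket}}]
The functional $p$ is increasing and $p(g^0_k)\le q(k)$, with equality on $Z$. Since
$g^0_t$ decreases with $t$, this shows that $q$ is decreasing on $Z$. It also gives the
upper bound in (\textit{ii}), and the lower bound when $\sigma_t\ge t$.

A portfolio $a$ which dominates $g^0_0$ at a point of $(0,k_1)$ has $a_0\ge1$, so
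$0\in Z$. Let $\rho$ minimize $q$ over $K$. A portfolio which dominates $g^0_t$ on the
unbounded set $S$ has $\sum_ka_k\ge1$, so $p(g^0_t)\ge q(\rho)$ for all $t\ge0$. Taking
$t=\rho$ shows that $\rho\in Z$. Therefore $p(f)\ge q(\rho)\ge q(\max Z)$, which is the
lower bound in the remaining case.
\end{proof}

\section*{Proofs for section \ref{sec estimate}}

\begin{proof}[\textbf{Proof of Theorem \ref{th bound}}]
Let $v=\norm{\varepsilon_0}$. If $\tau\in Z$ is a function of $Z$, as $\tau_1$ and
$\sigma_t$ are, Assumption \ref{ass} gives
\begin{equation}\label{same}
E(\varepsilon_0-\varepsilon_\tau\mid Z)=0
\qquad\text{and}\qquad
\norm{\varepsilon_\tau}=v.
\end{equation}

Take $\tau=\tau_1$ and $d=F(0)-F(\tau)$, so that $0\le d\le\omega(m(Z))$. By Lemma
\ref{lemma bracket}(\textit i),
\[
0\le q(\tau)\big(q(0)-q(\tau)\big)
=d\,q(\tau)+F(\tau)(\varepsilon_0-\varepsilon_\tau)
+\varepsilon_0\varepsilon_\tau-\varepsilon_\tau^2 .
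\]
On the right, the first term has expectation at most $\eta(F(0)+v)$, by the
Cauchy--Schwarz inequality, and the second has expectation $0$, by \eqref{same}. Hence
$v(v-\eta)\le\gamma+F(0)\eta$, which implies \eqref{noise}.

Now let $t\ge h$ and $s=t\wedge\bar k$, and let $k$ be the largest quoted strike not
exceeding $t-h$. By the definition of the mesh, $k\ge s-h-m(K)$ and, since $0\in Z$,
$\sigma_t\le s+m(Z)$. From \eqref{payoff} and Lemma \ref{lemma bracket}(\textit{ii}) we
have $q(\sigma_t)\le q^h(t)\le q(k)$, and so
\[
\varepsilon_{\sigma_t}-\omega\big(m(Z)\big)
\le q^h(t)-F(s)
\le\varepsilon_k+\omega\big(h+m(K)\big).
\]
Both errors have norm $v$, the first by \eqref{same} and the second because $k$ is not
random. This proves \eqref{error}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th convergence}}]
By \eqref{hyp a} and bounded convergence $\eta\to0$, and by \eqref{hyp b} $\gamma\to0$.
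The right hand sides of \eqref{noise} and \eqref{error} therefore tend to $0$. Eventually
$I\subset[h,\infty)$, and the triangle inequality gives
\[
\sup_{t\in I}\bnorm{q^h(t)-F(t)}
=\sup_{t\in I}\big[F(t\wedge\bar k)-F(t)\big]+o(1)
=F(b\wedge\bar k)-F(b)+o(1).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma trivial}}]
If $Z=\{0\}$, Lemma \ref{lemma bracket}(\textit i) gives $q(k)>q(0)$, and hence
$\varepsilon_k>\varepsilon_0$, for all positive $k\in K$. Thus $Y=\min_k\varepsilon_k$ is
attained at $0$ only. By symmetry among the $n+1$ errors, the two quantities to be bounded
are at most $1/(n+1)$ and $E(Y^2)/(n+1)$ respectively. Every error has the law of
$\varepsilon_0\ge-F(0)$. It follows that $Y^2\le F(0)^2+\varepsilon_0^+\varepsilon_{k_1}^+$
a.s.\ and that $E(\varepsilon_k^+)=E(\varepsilon_k^-)\le F(0)$. By independence,
$E(Y^2)\le2F(0)^2$.
\end{proof}

\section*{Proofs for section \ref{sec examples}}

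\begin{proof}[\textbf{Proof of Proposition \ref{pro fixed}}]
Choose $c>0$ with $P(\varepsilon_0\le-2c)>0$ and $r\in(0,t)$ with $\omega(r)\le c$. The
number of quoted strikes in $[t-r,t-h]$ diverges. With probability tending to $1$, one of
them, say $k$, has $\varepsilon_k\le-2c$. Lemma \ref{lemma bracket}(\textit{ii}) then
gives $q^h(t)\le q(k)\le F(t)-c$.
\end{proof}

\end{document}
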